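# Recovering the empirical process from the number of its crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularize the empirical process by convolution and record how many times it crosses each level, but not where. We ask whether these numbers determine the process. For a positive $C^1$ density on $[0,1]$, their limit is a modified local time of the Brownian bridge. We show that it determines the bridge if and only if no piece of the density is a translate or a mirror image of another. For a finite sample, a nonnegative compactly supported kernel of bounded variation and a window $h\to0$ with $nh\to\infty$, no reconstruction has uniform error of smaller order than $\sqrt h\ln(1/h)$. For the rectangular kernel and a known density with nonvanishing derivative, an explicit reconstruction attains this order when $h\ge n^{-1/36}$. It has a polynomial rate when $h=n^{-a}$, $0<a<1/2$.

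KEY WORDS: Empirical process, crossings, local time, regularization by convolution, path reconstruction, integrated random walk.

## 1 Introduction

Counting the crossings of a smoothed random function is a classical way of measuring the time it spends near a level. For Brownian motion and related semimartingales, the normalized counts approach the local time and their integrated fluctuations are known; see Berzin-Joseph & León [5], Perera & Wschebor [10] and the survey [13].

Berzin, León & Ortega [4] brought this theory to the empirical process. Their limit is a modified local time of the Brownian bridge, in which time is weighted by the square root of the density. The dependence on the density comes from the smoothing, since the crossing counts of the raw empirical process are distribution free.

In this work we ask the inverse question: *do the numbers of crossings determine the process?* Ordinary local times leave much of a Brownian path undetermined, as described by Aldous [2], Warren & Yor [12] and Aïdékon, Hu & Shi [1]. In the other direction, Pemantle, Peres, Pitman & Yor [9] recovered the range of a Brownian motion in dimension $d\ge3$ from the occupation measure of its radial projection. Zhao & Zhao [15] recently proved that in the plane the angular occupation measure determines the spatial one.

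In skew-product coordinates, the theorem of [15] says that one weighted occupation measure determines the joint occupation measure of the weight and the path. The first step of our Theorem 1 is a statement of the same kind, and we claim no novelty for that principle. Our proof of it combines the quadratic variation of local time, due to Bouleau & Yor [6], with the iteration of brackets used by Yor [14] for quadratic Brownian martingales. We go on to find exactly which densities allow the whole path to be recovered.

The results just cited start from an exactly known occupation measure. Our main quantitative results start from the integer counts of a finite sample and, in a range of windows, give the exact order of the error. They use a different mechanism, a fine structure of the counts that disappears in the limit. We know of no earlier reconstruction result for crossing counts.

## 2 Description of the Results

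Let $X_1,\dots,X_n$ be a sample from a distribution $F$ with a positive $C^1$ density $s$ on $[0,1]$. Let $\beta_n=\sqrt n(F_n-F)$ be the empirical process. Put $\varphi_h=h^{-1}\varphi(\cdot/h)$, $\beta_{n,h}=\varphi_h*\beta_n$ and
$$N_n^h(x)=\#\{u\in[h,1-h]:\beta_{n,h}(u)=x\}.$$
Let $b$ be a standard Brownian bridge, $b^F=b\circ F$ and $\Lambda_h=\sqrt{\pi h/2}\,\|\varphi\|_2^{-1}$. The measure $\nu_n=\Lambda_hN_n^h(x)\,dx$ converges in law to the modified local time $\ell$ of [4], defined by
$$\int f\,d\ell=\int_0^1f(b^F(u))\sqrt{s(u)}\,du .$$
Unless stated otherwise, a reconstruction may use $s,\varphi,n$ and $h$.

**1.-** We say that $s$ has a *local symmetry* if some map $\iota(u)=u_0\pm u$ sends a nondegenerate interval $I\subset[0,1]$ onto an interval $J\subset[0,1]$ disjoint from $I$, with $s\circ\iota=s$ on $I$. In section 5 we prove
$$\ell\ \text{ determines }\ b^F\iff s\ \text{ has no local symmetry}.$$
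Under a slightly stronger condition $s$ need not be known: one realization of $\ell$ gives both $s$ and $b^F$, up to time reversal.

**2.-** In section 6 we show that every reconstruction of $\beta_n$ from $N_n^h$ has uniform error at least $c\sqrt h\ln(1/h)$, with probability at least $1/2-o(1)$.

**3.-** In section 7 we take $\varphi=\frac12\mathbf 1_{[-1,1]}$, $\dot s\ne0$ and $h\ge n^{-a}$ with $a<1/2$. We construct $\hat\beta_n$ from $N_n^h$ such that
$$\|\hat\beta_n-\beta_n\|_\infty=O_P\big(\sqrt h\ln(1/h)+(nh^2)^{-1/68}\big).$$

The idea is as follows. The upward jumps of $x\mapsto N_n^h(x)$ reveal the heights of the local minima of $\beta_{n,h}$. Locally $\beta_{n,h}$ is an integrated random walk, so these heights cluster like the range of a stable walk of index $1/3$ (compare Sinai [11]). In a cluster produced near time $u$, the mean number of close neighbours of a point is proportional to $s(u)^{1/3}$. Clusters produced at different times seldom overlap. Hence most clusters reveal the time at which they were produced.

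## 3 Hypothesis and notation

**(H1)** The kernel $\varphi$ is nonnegative, has integral $1$ and support in $[-1,1]$, and has finite total variation $V$ on $\mathbb R$.

**(H2)** The density $s$ belongs to $C^1[0,1]$ and is strictly positive on $[0,1]$.

We always assume $h=h(n)\to0$. The letters $C,c$ denote positive constants, independent of $n$, that may change from line to line. The space $\mathfrak M$ of finite measures on $\mathbb R$ carries the weak topology. *Poisson sampling* means that the sample is replaced by a Poisson process of intensity $ns$, with the same centering.

We use three classical facts.

- Banach's formula [3]: if $g$ is absolutely continuous on a compact interval and $f$ is bounded and measurable, then $\int f(x)\,\#\{g=x\}\,dx=\int f(g)|\dot g|\,du$.
- The KMT theorem [8]: there are versions $b_n^F$ of $b^F$ with $\|\beta_n-b_n^F\|_\infty=O_P(\ln n/\sqrt n)$.
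- The Lusin–Souslin theorem [7, §15]: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse. This gives the measurability of all inversions in sections 4 and 5.

## 4 Preliminary Results

The first lemma is a standard comparison.

**Lemma 1** *Let $\Phi\ge0$ depend only on the observations in a fixed set of $F$-measure at most $1/2$. Then $\mathrm E\Phi$ is at most $C$ times its value under Poisson sampling.*

**Proof.** The sample is the Poisson process conditioned to have $n$ points. This event has probability at least $c/\sqrt n$. Given the points in the set, its probability is at most $C/\sqrt n$. ■

The second is essentially Theorem 6 of [4] and the remark after it. We give a proof because our kernel may have jumps.

**Lemma 2** *Under H1 and H2, if $\ln n/\sqrt{nh}\to0$, then $(\beta_n,\nu_n)\to(b^F,\ell)$ in law in $D[0,1]\times\mathfrak M$.*

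**Proof.** By Banach's formula, $\nu_n$ is the image under $\beta_{n,h}$ of the measure $\Lambda_h|\dot\beta_{n,h}|\,du$ on $[h,1-h]$. Replacing $\beta_n$ by $b_n^F$ changes $\beta_{n,h}$ and $\Lambda_h\dot\beta_{n,h}$ uniformly by $O_P(\ln n/\sqrt{nh})$. It remains to show that $\Lambda_h|(\varphi_h*b^F)'|\,du$ converges weakly to $\sqrt s\,du$, in probability.

Write $b^F=W\circ F-W(1)F$ with $W$ a Brownian motion. The second term contributes $O_P(\sqrt h)$. On $[h,1-h]$, the process $\sqrt h\,(\varphi_h*(W\circ F))'$ is centered, Gaussian and $2h$-dependent, with variance $\|\varphi\|_2^2s(u)+O(h)$. The resulting mass of each interval therefore has the required limiting mean, and variance $O(h)$. ■

For $g\in C^1[0,1]$ let $\mu_g$ be the image of $g(t)\,dt$ under $b$. Fix a smooth, compactly supported $\Psi$ such that $\psi=\Psi'$ satisfies $\|\psi\|_2=1$. Put $\psi_\delta=\delta^{-1/2}\psi(\cdot/\delta)$ and
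$$D_\delta\mu(x)=\tfrac12\int\psi_\delta'(y-x)\,\mu(dy).$$

**Lemma 3** *For $f\in C_c^1(\mathbb R)$ and $g_1,g_2\in C^1[0,1]$ there is $C$ such that, for $0<\delta<1$,*
$$\mathrm E\Big|\int f\,D_\delta\mu_{g_1}\,D_\delta\mu_{g_2}\,dx-\int f\,d\mu_{g_1g_2}\Big|\le C\delta^{1/6}.$$
*Consequently there is a single Borel map $\mathcal Q:\mathfrak M^2\to\mathfrak M$ such that, for all positive $g_1,g_2\in C^1[0,1]$, $\mathcal Q(\mu_{g_1},\mu_{g_2})=\mu_{g_1g_2}$ a.s.*

**Proof.** Write $db=dB-b\,dt/(1-t)$ with $B$ a Brownian motion. Let $L$ be the occupation density of $b$; its supremum has finite moments of all orders. Put $\Psi_\delta=\delta^{1/2}\Psi(\cdot/\delta)$. Itô's formula for $g(t)\Psi_\delta(b_t-x)$ gives $D_\delta\mu_g=-M_1^g+U^g$, where
$$M_t^g(x)=\int_0^tg\,\psi_\delta(b-x)\,dB,$$
$$U^g(x)=(g(1)-g(0))\Psi_\delta(-x)-\int_0^1\dot g\,\Psi_\delta(b-x)\,dt+\int_0^1g\,\psi_\delta(b-x)\frac{b}{1-t}\,dt .$$

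In $L^2(dx\otimes d\mathrm P)$ the first two terms of $U^g$ have norm $O(\delta)$. Split the third at $t=1-\varepsilon$. By Minkowski's inequality the final part has norm $O(\sqrt\varepsilon)$. The initial part has $L^2(dx)$ norm at most $C\varepsilon^{-1}\|b\|_\infty\|\psi_\delta\|_1\|L\|_2$. With $\varepsilon=\delta^{1/3}$ we find that $U^g$ has norm $O(\delta^{1/6})$. Since $M_1^g$ has norm $\|g\|_2$, we may replace $D_\delta\mu_{g_i}$ by $-M_1^{g_i}$.

Itô's formula and the stochastic Fubini theorem give
$$\int fM_1^{g_1}M_1^{g_2}\,dx=\int_0^1g_1g_2\,(f*\psi_\delta^2)(b)\,dt+\int_0^1\big(g_1G_t^{g_2}+g_2G_t^{g_1}\big)\,dB,$$
where $G_t^g=\int f(x)M_t^g(x)\psi_\delta(b_t-x)\,dx$. The first term is $\int f\,d\mu_{g_1g_2}+O(\delta)$. By the Burkholder–Davis–Gundy and Young inequalities, $\mathrm E\|M_t^g\|_4^4\le C\,\mathrm E\|L\|_2^2$. By Hölder's inequality,
$$|G_t^g|\le C\|M_t^g\|_4\|\psi_\delta\|_{4/3}\le C\delta^{1/4}\|M_t^g\|_4 .$$
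So the second term is $O(\delta^{1/4})$ in $L^2(\mathrm P)$, which proves the estimate.

Along $\delta=2^{-j}$ the convergence is almost sure, simultaneously for a countable family of functions $f$ that determines measures. Let $\mathcal Q$ return the finite measure defined by these limits if there is one, and $0$ otherwise. ■

## 5 Inversion of the Modified Local Time

Define
$$\Sigma=\{(u,v)\in[0,1]^2:\ u<v,\ s(u)=s(v),\ |\dot s(u)|=|\dot s(v)|\}.$$

**Theorem 1** *Assume H2.*

*a) The process $b^F$ is a.s. a Borel function of $\ell$ if and only if $s$ has no local symmetry.*

*b) There is a Borel map, not depending on $s$, with the following property. Whenever $\Sigma$ is countable and $(0,1)\notin\Sigma$, it a.s. sends $\ell$ to $(s,b^F)$ or to $(s(1-\cdot),b^F(1-\cdot))$.*

**Remark.** Strictly monotone densities and polynomial densities of odd degree have no local symmetry. The ambiguity in b) is unavoidable, since the two pairs give the same $\ell$.

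**Proof.** *Step 1: the value of the density along the path.* Put $w=(s\circ F^{-1})^{-1/2}\in C^1[0,1]$, so that $\ell=\mu_w$. Iterating $\mathcal Q$ gives $\mu_{w^j}$ for all $j\ge1$, and
$$\int f\,d\mu_{w^{j+2}}=\int_0^1f(b^F(u))\,s(u)^{-j/2}\,du,\qquad j\ge0 .$$
Let $\Theta$ be the image of Lebesgue measure under $u\mapsto(s(u),b^F(u))$. By the Weierstrass theorem, these integrals determine $\Theta$ among the compactly supported measures on $(0,\infty)\times\mathbb R$.

*Step 2: the slope.* Define
$$\rho(y,x)=\inf_{j\ge1}\,\liminf_{i\to\infty}\ 2^{i-1}\,\Theta\big([y-2^{-i},y+2^{-i}]\times[x-1/j,x+1/j]\big).$$
We claim that for almost every $u$, almost surely,
$$\rho(s(u),b^F(u))=1/|\dot s(u)| .$$

If $\dot s(u)=0$, the preimage of the rectangle contains an interval about $u$ of length much larger than $2^{-i}$, so $\rho=\infty$. Suppose next that $s(u)$ is not a critical value of $s$ and differs from $s(0)$ and $s(1)$. It then has finitely many preimages, at which $b^F$ a.s. takes distinct values. For large $j$ only the branch through $u$ contributes, and the claim follows. The remaining points $u$ satisfy $\dot s(u)\neq0$, and by Sard's theorem $s(u)$ lies in a null set. They therefore form a null set.

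By Fubini's theorem, the image of $\Theta$ under $(y,x)\mapsto(y,1/\rho(y,x),x)$ is a.s. the image $\Theta^+$ of Lebesgue measure under the continuous curve
$$\kappa(u)=\big(s(u),|\dot s(u)|,b^F(u)\big).$$
Its support is $\kappa([0,1])$. The passage from $\ell$ to $\Theta^+$ has used no knowledge of $s$.

*Step 3: sufficiency in a).* Suppose that $s$ has no local symmetry. Then the closed set $\{\dot s=0\}$ has empty interior. Let $I,J$ be disjoint closed intervals with rational endpoints on which $\dot s\ne0$. Consider the closed set of $u\in I$ at which $(s,|\dot s|)$ takes a value that it also takes on $J$. If this set contained an interval, $\iota=(s|_J)^{-1}\circ s$ would be $C^1$ there with $|\dot\iota|=1$, and would be a local symmetry.

By Baire's theorem, the points that belong to no pair of $\Sigma$ are dense. At such a point $u$, $b^F(u)$ is the only $x$ with $(s(u),|\dot s(u)|,x)\in\operatorname{supp}\Theta^+$. By continuity, $\Theta^+$ determines $b^F$.

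*Step 4: necessity in a).* Let $\iota:I\to J$ be a local symmetry, with $I$ closed. Then $\jmath=F\circ\iota\circ F^{-1}$ is an isometry from $F(I)$ onto $F(J)$, and $w\circ\jmath=w$. Condition on $b$ outside the interiors of these two intervals. The processes $Y_1=b$ and $Y_2=b\circ\jmath$ on $F(I)$ are independent Brownian bridges, so $Y_1+Y_2$ and $Y_1-Y_2$ are independent.

With positive probability $Y_1-Y_2$ has distinct first and last zeros. Given these zeros and the path outside them, it is a centered bridge between them, so changing its sign there preserves its law. This operation exchanges $Y_1$ and $Y_2$ on an interval. We obtain a Brownian bridge that has the same $\mu_w$ as $b$ and differs from $b$ with positive probability. Thus $b$ is not a function of $\ell$.

*Step 5: proof of b).* Almost surely $b^F(u)\ne b^F(v)$ for all $(u,v)\in\Sigma$, so $\kappa$ is injective. If another injective continuous curve $\tilde\kappa$ gives the same $\Theta^+$, then $\tilde\kappa^{-1}\circ\kappa$ is a homeomorphism of $[0,1]$ that preserves Lebesgue measure. It is therefore $u$ or $1-u$. Choose the orientation by the lexicographic order of the endpoints. ■

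**Corollary 1** *Assume H1, H2 and $\ln n/\sqrt{nh}\to0$. Then $s$ has no local symmetry if and only if, for every $\varepsilon>0$, there is a continuous $\mathcal R:\mathfrak M\to C[0,1]$ with*
$$\limsup_n\mathrm P\big(\|\mathcal R(\nu_n)-\beta_n\|_\infty>\varepsilon\big)\le\varepsilon .$$
*In that case there are maps $\mathcal R_n$ such that $\|\mathcal R_n(\nu_n)-\beta_n\|_\infty\to0$ in probability.*

**Proof.** If there is no local symmetry, Theorem 1, Lusin's theorem and Dugundji's extension theorem give a continuous $\mathcal R$ with $\mathrm P(\mathcal R(\ell)\ne b^F)\le\varepsilon$. Lemma 2 gives the bound, and a diagonal argument gives $\mathcal R_n$. Conversely, the bound and Lemma 2 make $b^F$ a limit in probability of functions of $\ell$, and Theorem 1 applies. ■

## 6 A Lower Bound for the Error

**Theorem 2** *Under H1 and H2, if $nh\to\infty$, there is $c>0$ such that*
$$\liminf_n\ \inf_{\mathcal R}\ \mathrm P\big(\|\mathcal R(N_n^h)-\beta_n\|_\infty\ge c\sqrt h\ln(1/h)\big)\ge\tfrac12 ,$$
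*where the infimum is over all measurable reconstructions.*

**Proof.** Write $\beta_n=\alpha_n\circ F$, with $\alpha_n$ the uniform empirical process. Put $\eta=h\min s$ and divide its domain into cells of length $\eta$. Consider the cells on which $\alpha_n$ stays within $\sqrt\eta$ of its chord. Such a cell has *type 1* if the increment of $\alpha_n/\sqrt\eta$ over it lies in $[V+1,V+2]$, and *type 2* if it lies in $[V+3,V+4]$. The type depends only on the points in the cell.

Suppose that $F([u-h,u+h])$ is covered by cells of these two types. Separating the chords from the remainder gives
$$\dot\beta_{n,h}(u)\ge(V+1)\sqrt\eta/h-V\sqrt\eta/h>0. \tag{1}$$

Let $G=\lceil2\max s/\min s\rceil+1$ and $p=\lfloor\varepsilon\ln(1/h)\rfloor$. Group the cells in $[1/4,3/4]$ into disjoint blocks of $2p+2G$ consecutive cells. Call a block *special* if its first $G$ and last $G$ cells have type 1, and its central part consists of $p$ cells of one type followed by $p$ of the other.

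Under Poisson sampling the cells are independent. By Donsker's theorem each type has probability bounded away from zero. For small $\varepsilon$, a block is thus special with probability at least $c\sqrt h$. There are at least $c/(h\ln(1/h))$ blocks, so by Lemma 1 the sample has a special block with probability tending to one.

In the first special block, exchange the two halves of the central part by translating their points. This is an involution that preserves the law of the sample. It changes $\beta_{n,h}$ only inside the interval of those $u$ for which $F([u-h,u+h])$ meets the central part. By (1), $\beta_{n,h}$ is strictly increasing on that interval before and after the exchange, with the same end values. Hence $N_n^h$ is unchanged.

At the midpoint of the block, however, $\alpha_n$ changes by at least $p\sqrt\eta$. Any reconstruction has error at least $p\sqrt\eta/2$ on one of the two samples. ■

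## 7 The Rectangular Kernel

In this section $\varphi=\frac12\mathbf 1_{[-1,1]}$, H2 holds, $\dot s>0$ on $[0,1]$, and $h\ge n^{-a}$ for some $a<1/2$. The case $\dot s<0$ follows on replacing $X_i$ by $1-X_i$, which turns $N_n^h(x)$ into $N_n^h(-x)$.

We change units. Put $H=nh$, $x_i=nX_i$, $\lambda(v)=s(v/n)$ and $\lambda_\pm(v)=\lambda(v\pm H)$. For $v\in[H,n-H]$, call $(v-H,v+H]$ the window of $v$, and let $A(v)=2H\sqrt n\,\beta_{n,h}(v/n)$. The derivative of $A$ is
$$Z(v)=\#\{i:\ v-H<x_i\le v+H\}-\int_{v-H}^{v+H}\lambda .$$
It jumps by $+1$ at $x_i-H$ and by $-1$ at $x_i+H$, and decreases strictly in between. It takes integer values only at finitely many deterministic points. Almost surely, the set $\mathcal M$ of interior local minimum points of $A$ consists of the upward jump times $v$ with $Z(v-)\in(-1,0)$.

Lemma 4 below shows how to read the unordered list of heights $A(v)$, $v\in\mathcal M$, from $N_n^h$. The reconstruction uses only this list. Set
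$$m=(nh^2)^{1/16},\qquad r=m^3,\qquad R=m^{15},\qquad k(x)=(1-|x|)^+,\qquad c_*=\frac{3^{7/6}\,\Gamma(1/3)}{4\pi}.$$
For $y\in[0,R)$, divide the axis of heights into cells $Q=[y+jR,y+(j+1)R)$, and let $\mathcal M_Q=\{v\in\mathcal M:A(v)\in Q\}$. For $v\in\mathcal M_Q$ define
$$\hat\gamma(v,y)=\frac1{c_*m\,\#\mathcal M_Q}\sum_{\{v',v''\}\subset\mathcal M_Q}k\Big(\frac{A(v'')-A(v')}{r}\Big), \tag{2}$$
where the sum is over unordered pairs of distinct points. This will estimate $s(v/n)^{1/3}$.

Let $\omega$ be the product of counting measure on $\mathcal M$ and the uniform law on $[0,R)$. With $C_0$ as in Lemma 8 and $C_1=2+2\operatorname{Lip}(s^{1/3})$, put
$$\tau=C_0h\ln(1/h)+(nh^2)^{-1/33},\qquad S_u=\{(v,y):|\hat\gamma(v,y)-s(u)^{1/3}|\le C_1\tau\}.$$
Define $\hat\beta_n(u)$ as the lower median of $A(v)/(2H\sqrt n)$ under $\omega$ restricted to $S_u$, and as $0$ if $\omega(S_u)=0$.

**Theorem 3** *Under the assumptions of this section,*
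$$\|\hat\beta_n-\beta_n\|_\infty=O_P\big(\sqrt h\ln(1/h)+(nh^2)^{-1/68}\big).$$
*In particular, if $h\to0$ and $h\ge n^{-1/36}$, the optimal order of the reconstruction error is exactly $\sqrt h\ln(1/h)$.*

**Remark.** The exponents $1/68$ and $1/36$ have not been optimized. We do not determine the optimal order for smaller windows or for other kernels.

We need five lemmas. Throughout, $T=m^9$ and $K=n/\sqrt H$, which is the order of $\#\mathcal M$. Note that $m$ exceeds a positive power of $n$, that $T=o(H)$, and that $r^{3/2}=T^{1/2}\le n$.

**Lemma 4** *With probability tending to one, for every $x$, the number of interior local minima of $\beta_{n,h}$ in $[h,1-h]$ with height $x$ is $\lfloor\frac12(N_n^h(x+)-N_n^h(x-))^+\rfloor$.*

**Proof.** Minima contribute $+2$ to the jump, maxima $-2$, and each endpoint $\pm1$. We must control coincidences between their heights. With probability tending to one, every window contains at least three observations. Let $v<v'$ be extremum points or endpoints. Each is one of finitely many deterministic points or has the form $x_j\pm H$.

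Suppose that $Z$ jumps in $(v,v')$. Then some $x_i$, not used to define $v$ or $v'$, lies in exactly one of their windows. Indeed, if $v'-v<2H$ we take the observation responsible for the jump, and otherwise the windows are disjoint. With the other observations fixed, $A(v')-A(v)$ has slope $\pm1$ in $x_i$ at such positions. Hence $A(v)\neq A(v')$ almost surely. In particular the two endpoints have different heights.

If $Z$ does not jump in $(v,v')$, then $A$ is strictly concave there. Equality of the heights then forces both points to contribute positively, and the formula follows. ■

We next introduce a local model. Under $\mathrm P_{v_0,z}$ let $Z(v_0+t)=z+W_t$ for $v_0+t\le n-H$. Here $W$ is the difference of two independent compensated Poisson processes with intensities $\lambda_+(v_0+t)$ and $\lambda_-(v_0+t)$. The set $\mathcal M$ and the increments of $A$ are defined from $Z$ as before. For predictable $\Phi\ge0$,
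$$\mathrm E_{v_0,z}\sum_{v\in\mathcal M}\Phi(v)=\int\lambda_+(v)\,\mathrm E_{v_0,z}\big[\Phi(v);\,Z(v)\in(-1,0)\big]\,dv. \tag{3}$$

The variable $W_t$ lies in a deterministic translate of $\mathbb Z$ and has atoms at most $Ct^{-1/2}$. So the mean number of minima in time $t$ is at most $C\sqrt t$, from any starting point. The strong Markov property bounds the $j$-th factorial moment by $j!(C\sqrt t)^j$. Thus
$$\mathrm E_{v_0,z}\big[\#(\mathcal M\cap(v_0,v_0+t])^j\big]\le Ct^{j/2},\qquad t\ge1,\ j\le3. \tag{4}$$

Under Poisson sampling, the increments of $Z$ on $[v_0,v_0+H]$ have the law of $W$. They are determined by the points in $(v_0-H,v_0]\cup(v_0+H,v_0+2H]$. Given those points, $Z(v_0)$ is a translate of the number of points in $(v_0,v_0+H]$, whose atoms are at most $CH^{-1/2}$. Therefore every functional $\Phi\ge0$ of $Z$ on $[v_0,(v_0+H)\wedge(n-H)]$ satisfies
$$\mathrm E\Phi\le CH^{-1/2}\sum_z\mathrm E_{v_0,z}\Phi, \tag{5}$$
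where $z$ runs over the translate of $\mathbb Z$ containing $Z(v_0)$. By Lemma 1, (5) also holds for the original sample. Summing (3) over $z$ and then using (5), we get for intervals $I$ to the right of $v_0$
$$\sum_z\mathrm E_{v_0,z}\#(\mathcal M\cap I)=\int_I\lambda_+,\qquad \mathrm E\,\#(\mathcal M\cap I)\le C|I|/\sqrt H. \tag{6}$$

Put $\bar\lambda=(\lambda_++\lambda_-)/2$ and $\gamma=\lambda_+\bar\lambda^{-2/3}$, so that $\gamma(v)=s(v/n)^{1/3}+O(h)$. Define
$$q(v)=\sum_{v'\in\mathcal M\cap(v,v+r]}k\Big(\frac{A(v')-A(v)}r\Big),\qquad e(v,z)=\mathrm E_{v,z}\,q(v).$$

**Lemma 5** *Uniformly in $z\in(0,1)$ and $v\in[H,n-H-r]$,*
$$e(v,z)=c_*m\,\gamma(v)+O(\ln n).$$
*For $v>n-H-r$ we still have $e(v,z)\le Cm$.*

**Proof.** Let $I_t=\int_0^tW$. For almost every $t$, exactly one possible value $\zeta\in(-2,0)$ of $W_t$ satisfies $z+\zeta\in(-1,0)$. By (3),
$$e(v,z)=\int_0^r\lambda_+(v+t)J(t)\,dt,\qquad J(t)=\mathrm E\big[k((zt+I_t)/r);\,W_t=\zeta\big].$$
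The function $k(\cdot/r)$ is the characteristic function of a probability measure $\pi_r$. Fourier inversion gives
$$J(t)=\frac1{2\pi}\int\pi_r(d\xi)\int_{-\pi}^{\pi}e^{i\xi zt-i\alpha\zeta}\chi_t(\alpha,\xi)\,d\alpha,$$
where
$$\chi_t(\alpha,\xi)=\exp\sum_\pm\int_0^t\lambda_\pm(v+t-\theta)\big(e^{\pm i(\alpha+\xi\theta)}-1\mp i(\alpha+\xi\theta)\big)\,d\theta .$$

We compare $\chi_t$ with $\chi_t^0=\exp\big(-\bar\lambda\int_0^t(\alpha+\xi\theta)^2d\theta\big)$, where $\bar\lambda=\bar\lambda(v)$. Put $\sigma=|\alpha|+t|\xi|$. Then $\chi_t^0\le e^{-ct\sigma^2}$. For $|\alpha|\le\pi$ we also have
$$|\chi_t|\le\exp\Big(-c\int_0^t(1-\cos(\alpha+\xi\theta))\,d\theta\Big)\le e^{-ct\min(1,\sigma^2)}.$$
To see the last inequality, integrate explicitly when $t|\xi|\ge1$, and otherwise use $1-\cos x\ge cx^2$ for $|x|\le\pi+1$.

The intensities are $C/n$-Lipschitz. For $\sigma\le1$ and $1\le t\le r$, Taylor's formula therefore gives
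$$|e^{i\xi zt-i\alpha\zeta}\chi_t-\chi_t^0|\le C\big(\sigma+t\sigma^3+t^2\sigma^2/n\big)e^{-ct\sigma^2}\le Ct^{-1/2}e^{-ct\alpha^2}.$$
The region $\sigma>1$ contributes $O(e^{-ct})$ to the integrals. Hence $J(t)=J_0(t)+O(1/t)$ for $1\le t\le r$, where
$$J_0(t)=\frac1{2\pi}\int\pi_r(d\xi)\int_{\mathbb R}\chi_t^0\,d\alpha=\int k(x/r)\,\frac{\sqrt3}{2\pi\bar\lambda t^2}\exp\Big(-\frac{3x^2}{\bar\lambda t^3}\Big)\,dx .$$
The last kernel is the density at $(0,x)$ of a Brownian motion with variance $2\bar\lambda t$ and its integral.

We have $J,J_0\le Ct^{-1/2}$ and $J_0\le Cr/t^2$. So the range $t<1$, the tail $t>r$ of $J_0$, and the replacement of $\lambda_+(v+t)$ by $\lambda_+(v)$ each cost $O(1)$. Finally,
$$\int_0^\infty J_0(t)\,dt=\frac{\Gamma(1/3)}{2\pi\,3^{5/6}}\,\bar\lambda^{-2/3}\int k(x/r)|x|^{-2/3}dx=c_*\,r^{1/3}\,\bar\lambda^{-2/3}.$$
This proves the first assertion. The second follows by shortening the range of integration. ■

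Divide $(H,n-H]$ into consecutive blocks $B$ of length $T$, the last possibly shorter. Put
$$\Delta_B=\sum_{v\in\mathcal M\cap B}\big(q(v)-c_*m\gamma(v)\big).$$

**Lemma 6** $\ \mathrm E\sum_B|\Delta_B|\le CK\ln n$.

**Proof.** By Lemma 5 and (6), replacing $c_*m\gamma(v)$ by $e(v,Z(v))$ costs at most $C(K\ln n+mr/\sqrt H)\le CK\ln n$ in expectation. Fix a block with left endpoint $v_0$, and let $v_1<\dots<v_M$ be its minima. Put $d_i=q(v_i)-e(v_i,Z(v_i))$.

Under $\mathrm P_{v_0,z}$, $d_j$ has conditional mean zero given the past at $v_j$. If $v_j>v_i+r$, then $d_i$ is determined by that past. So only pairs with $|v_i-v_j|\le r$ contribute to the second moment of $\sum d_i$. With $Y_i=\#(\mathcal M\cap(v_i,v_i+2r])$, (4) gives
$$\mathrm E_{v_0,z}\Big(\sum_id_i\Big)^2\le2\,\mathrm E_{v_0,z}\sum_i(1+Y_i)(Y_i+Cm)^2\le Cr^{3/2}\,\mathrm E_{v_0,z}M .$$
By (6), $\sum_z\mathrm E_{v_0,z}M\le CT$. Also
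$$\sum_z\mathrm P_{v_0,z}(M>0)\le3+2\,\mathrm E\sup_{t\le |B|}|W_t|\le C\sqrt T .$$
The Cauchy–Schwarz inequality and (5) now give
$$\mathrm E\Big|\sum_id_i\Big|\le CH^{-1/2}\big(r^{3/2}\,T\,\sqrt T\big)^{1/2}=CT/\sqrt H .$$
There are at most $2n/T$ blocks. ■

The next lemma shows that minima far apart in time seldom have close heights. Let $\Pi(t,\varrho)$ be the number of pairs $v,v'\in\mathcal M$ with $v'-v>t$ and $|A(v')-A(v)|\le\varrho$.

**Lemma 7** $\ \Pi(r,r)=O_P(K\ln^4n)$ *and* $\Pi(H,R)=O_P(Km^{-1}\ln^4n)$.

**Proof.** Let $(t,\varrho)$ be either pair of parameters. With probability tending to one, no interval of length $1$ contains more than $\ln n$ of the $x_i$. On this event each interval $[j,j+1)$, $j\in H+\mathbb Z_+$, contains at most $\ln n$ minima. If it contains a minimum $v$, then $|Z(j)|$ and $|A(v)-A(j)|$ are at most $C\ln n$. So $\Pi(t,\varrho)$ is at most $\ln^2n$ times the number of grid pairs with $j'-j\ge t-1$ and
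$$|Z(j)|\le C\ln n,\qquad|Z(j')|\le C\ln n,\qquad|A(j')-A(j)|\le2\varrho. \tag{7}$$

Put $D=\min(j'-j,H)$. The number of points in $(j'+H-D,j'+H]$ enters $Z(j')$ but not $Z(j)$. By Lemma 1, the first two conditions in (7) have joint probability at most $C(HD)^{-1/2}\ln^2n$.

Now condition on which observations fall in $E=(j-H,j-H+D]$ and on the values of all the others. This fixes $Z(j)$ and $Z(j')$. The difference $A(j')-A(j)$ becomes a constant plus the sum of the observations in $E$. Their number is at least $cD$, except with probability $e^{-cD}$, which is smaller than any power of $1/n$.

These observations are independent, with a common density between $c/D$ and $C/D$ on $E$. Their characteristic function $\phi$ therefore satisfies $|\phi(\xi)|\le e^{-c\min(1,D^2\xi^2)}$ and $\int|\phi|^2\le C/D$. By Fourier inversion, the sum of at least $cD$ of them has density at most $CD^{-3/2}$.

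Thus (7) has probability at most $C\varrho H^{-1/2}D^{-2}\ln^2n$. Summing over $j,j'$ gives
$$\Pi(t,\varrho)=O_P\big(K\varrho\,(1/t+n/H^2)\ln^4n\big).$$
Both assertions follow, since $1/H\le n/H^2=m^{-16}$. ■

**Lemma 8** *There are $C_0,c>0$, depending only on $s$, such that with probability tending to one every interval of length $n\tau$ in $[H,n-H]$ contains at least $c\tau K$ points of $\mathcal M$.*

**Proof.** Use Poisson sampling, and let $M$ be the number of minima in an interval of length $H$. By Mecke's formula and Stirling's formula,
$$\mathrm EM=\int\lambda_+(v)\,\mathrm P\big(Z(v)\in(-1,0)\big)\,dv\ge c\sqrt H .$$
The strong Markov property and (4) give $\mathrm E_{v_0,z}M^2\le C\sqrt H\,\mathrm E_{v_0,z}M$. Hence $\mathrm EM^2\le CH$ by (5) and (6). By the Paley–Zygmund inequality, $M\ge c\sqrt H$ with probability at least $c$.

Counts in intervals at mutual distance at least $2H$ are independent. By Chernoff's bound, an interval of length $n\tau/2$ contains fewer than $c(\tau/h)\sqrt H=c\tau K$ minima with probability at most $e^{-c\tau/h}$. This is at most $h^2$ if $C_0$ is large. Apply Lemma 1 and a union bound over at most $2/\tau$ consecutive intervals. ■

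**Proof of Theorem 3.** For $v\in\mathcal M_Q$, let $\bar\gamma(v,y)$ be the average of $\gamma$ over $\mathcal M_Q$. We first show that
$$\int|\hat\gamma-\bar\gamma|\,d\omega=O_P(Km^{-1}\ln^4n). \tag{8}$$

For a block $B$ with left endpoint $v_0$, let $B^+=[v_0,(v_0+2T)\wedge(n-H)]$. Say that the shift $y$ *cuts* $B$ if $A(B^+)$ is not contained in one cell. If $B$ is not cut, its minima and all the points counted in their $q(v)$ have heights in a single cell. Separating the pairs in (2) according to whether their distance in time exceeds $r$, we obtain for every $y$
$$c_*m\sum_{v\in\mathcal M}|\hat\gamma-\bar\gamma|(v,y)\le\Pi(r,r)+\sum_B|\Delta_B|+\sum_{B\text{ cut}}\ \sum_{v\in\mathcal M\cap B}(q(v)+Cm). \tag{9}$$

By the exponential inequality for Poisson martingales and Lemma 1, with probability tending to one, $|Z-Z(v_0)|\le\sqrt T\ln n$ on every $B^+$. If $B$ contains a minimum, $A$ then oscillates by at most $CT^{3/2}\ln n$ on $B^+$. The proportion of shifts that cut $B$ is thus at most $CT^{3/2}\ln n/R\le C/m$.

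By Lemma 6 and (6), $\sum_{v\in\mathcal M}(q(v)+Cm)=O_P(mK)$. So the last term of (9) has average $O_P(K)$ over $y$. Lemmas 6 and 7 bound the other two terms, and (8) follows.

Call $(v,y)$ *good* if $|\hat\gamma-\bar\gamma|(v,y)\le\tau$ and every minimum in its cell is within time $H$ of $v$. Since $h=o(\tau)$, for large $n$ a good pair satisfies
$$|\hat\gamma(v,y)-s(v/n)^{1/3}|\le\tau+Ch\le2\tau. \tag{10}$$
The pairs that are not good have total $\omega$-measure at most
$$\tau^{-1}\int|\hat\gamma-\bar\gamma|\,d\omega+2\,\Pi(H,R)=O_P\Big(\frac{K\ln^4n}{m\tau}\Big)=o_P(\tau K),$$
because $m\tau^2\ge(nh^2)^{1/528}$.

By (10), $S_u$ contains every good pair with $|v/n-u|\le2\tau$. By Lemma 8, with probability tending to one, the good pairs therefore carry more than half the mass of $S_u$, simultaneously for all $u\in[0,1]$. Since $\dot s$ is bounded away from zero, (10) also shows that every good pair in $S_u$ has $|v/n-u|\le C\tau$.

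The median $\hat\beta_n(u)$ thus lies between two values taken by $\beta_{n,h}$ within distance $C\tau$ of $u$. These values are averages of $\beta_n$ over intervals of length $2h$. The KMT theorem and Lévy's modulus of continuity give
$$\|\hat\beta_n-\beta_n\|_\infty\le\sup_{|u-u'|\le C\tau}|\beta_n(u)-\beta_n(u')|=O_P\big(\sqrt{\tau\ln(1/\tau)}\big).$$
This is the stated bound, and by Lemma 4 the reconstruction can be computed from $N_n^h$ with probability tending to one.

If $h\ge n^{-1/36}$, then $nh^2\ge h^{-34}$, so $(nh^2)^{-1/68}\le\sqrt h$. The upper bound then matches Theorem 2. ■
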